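# Achieving Pareto Fronts with String Diagrams of Parity Games: Decidable for One Result, Undecidable for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto front of an open parity game lists the best guarantees available to Player ∃, and the front of a string diagram can be computed from the fronts of its components. We study the inverse problem. Given a finite library of open parity games and a target front, can copies of the library games be wired, one exit to one entrance, so that every result in the target is guaranteed by some strategy?

With priorities 0, …, 4, this problem is undecidable for one fixed target with two results, and so is the problem of obtaining that front exactly. For targets with a single result, it is decidable for any number of priorities, by a reduction to reachability in vector addition systems with nested zero tests. If open ends carry sorts that wires must respect, there is a converse reduction, and the single-result problem is Ackermann-complete.

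## 1 Introduction

*Open parity games* are parity games with entrances and exits. Watanabe, Eberhart, Asada, and Hasuo [18] introduced them in order to build large games from small ones as *string diagrams*. Watanabe [17] summarizes such a game by its *Pareto fronts*. A point of a front, called a *result*, specifies the exits through which a play may leave and the worst priority with which it may do so. Each interface admits only finitely many fronts, and the fronts of a composite game are computable from those of its parts.

This theory takes a diagram and returns a front. A designer with a stock of reusable components faces the opposite task: the front is prescribed, and the diagram is unknown. A target with several results asks for one diagram that can serve in several contexts, with a different strategy in each. We ask whether the existence of such a diagram is decidable.

One might expect a positive answer. The semantics is finite at each interface, and control-flow synthesis from component libraries is decidable by tree automata [11]. However, intermediate interfaces can be arbitrarily wide. Moreover, tree automata rely on sending many exits to the same entrance, whereas a wire of a string diagram joins exactly one exit to exactly one entrance. Merging two wires requires a component, which a library need not contain.

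We show that the border of decidability lies between one result and two. For two results we exploit a trade-off: one result tolerates a worse priority, and the other permits more exits. Each of the two strategies then has to follow its own bundle of parallel wires through the diagram. The number of wires common to the two bundles carries a message from one component to the next, which suffices to encode Post's correspondence problem.

For one result, the loop construction of [17] leaves a single parity condition. We certify this condition by a linear order on the unknown game, and generate the game in that order with a counter system. Odd priorities become zero tests. Since priorities are linearly ordered, these tests are nested, and reachability remains decidable.

*Contributions:*

- we formulate achievability and realizability of Pareto fronts over a library in §2;
- we prove in §3 that both problems are undecidable for a fixed front with two results, provided that the priorities 0, …, 4 are available (Thm. 8);
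- we prove in §4 that achievability of a single result is decidable (Thm. 16);
- for the extension with sorted wires, we show that two results are undecidable and achievability of one result is Ackermann-complete, already with priorities 0, 1, 2 (Prop. 13 and Thm. 21).

### 1.1 Related Work

*String diagrams of parity games* and their compact closed structure originate in [18]. Piedeleu [14] axiomatizes their equivalence and gives a finite set of generators for all open parity games. This set contains a merge. We ask what an arbitrary finite set generates, which to our knowledge has not been studied. From [17] we use the loop construction and, for one corollary, the compositionality of Pareto fronts.

*Synthesis from component libraries* was introduced by Lustig and Vardi [11]. They prove that data-flow composition is undecidable and control-flow composition is decidable. The latter was extended to probabilistic components, including parity conditions embedded in the components and restrictions on the permitted connections [13, 2]. Our diagrams also compose control flow, but without free merging. Prop. 15 shows that this difference is responsible for our undecidability result.

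*Implementation without fan-out* was studied by Cook [3], who shows that it is undecidable for networks of finite relations. A relation can directly forbid combinations of values on its wires. Our components are monotone, and achievability only asks for the existence of strategies, so we need a different way of excluding unintended wirings.

The connection between *one-to-one wiring and Petri nets* is classical [12]. Closest to §4 is the work of Hofman and Lasota [7]. They show that solving linear equations with ordered data in nonnegative integers is equivalent to reachability in vector addition systems. Like them, we count unfinished objects while sweeping along a linear order. The additional feature here is the hierarchy of priorities, which corresponds to nested zero tests [16, 6]. A similar contrast between one and two linear orders appears in two-variable logic with counting [1].

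## 2 Formal Problem Statement

Priorities range over $\mathbb P=\{0,\dots,M\}$, where $M\ge 2$ is even.

### 2.1 Open Parity Games and Pareto Fronts

A *parity game* (PG) is a finite directed graph in which every node has a successor. Each node belongs to Player ∃ or Player ∀, and each edge $e$ has a priority $\Omega(e)\in\mathbb P$. Player ∃ wins a play if the largest priority seen infinitely often is even. A player who wins from a node has a positional winning strategy [5].

**Definition 1 (open parity game [18, 17]).** An *open parity game* (oPG) is a PG with disjoint sets of ∃-nodes called *entrances* and *exits*. The only edge leaving an exit is a self-loop of priority 0. Entrances and exits are the *open ends*, and they are arranged in a left and a right boundary.

The *sum* $\mathcal A\oplus\mathcal B$ is the disjoint union. The *sequential composition* $\mathcal A\,;\mathcal B$ is defined when the right boundary of $\mathcal A$ matches the left boundary of $\mathcal B$. It replaces the self-loop of every exit on these two boundaries by an edge of priority 0 to the facing entrance.

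The *denotation* of a play is $(o,m)$ if the play reaches the exit $o$ and the largest priority seen is $m$. Otherwise it is $\top$ or $\bot$, according to whether Player ∃ wins. The *sub-priority order* is
$$M-1\prec\dots\prec 3\prec 1\prec 0\prec 2\prec\dots\prec M .$$
Among denotations, $\bot$ is least, $\top$ is greatest, and $(o,m)\preceq(o',m')$ holds iff $o=o'$ and $m\preceq m'$.

**Definition 2 (result, Pareto front [17]).** A *result* is a non-empty antichain of denotations. We write $\mathbf r\preceq\mathbf r'$ if every element of $\mathbf r'$ is above some element of $\mathbf r$. An ∃-strategy *ensures* $\mathbf r$ from an entrance if the denotation of every play consistent with it is above some element of $\mathbf r$. The *Pareto front* of the entrance is the set of maximal results that can be ensured.

The *dual* $m^d$ of a priority $m$ is $m+1$ for odd $m$, is $m-1$ for even $m>0$, and is $0$ for $m=0$.

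**Lemma 3 (loop construction [17, §4]).** *Let $i$ be an entrance of an oPG and let $\mathbf r\ne\{\bot\}$ be a result. For each $(o,m)\in\mathbf r$, replace the self-loop of $o$ by an edge to $i$ of priority $m^d$. Give the self-loops of the other exits priority 1. Then $\mathbf r$ can be ensured from $i$ iff Player ∃ wins this PG from $i$. In that case a positional strategy ensures $\mathbf r$.*

### 2.2 String Diagrams over a Library

**Definition 4 (library, diagram).** A *library* $\mathcal L$ is a finite set of oPGs. A *wiring game* is an oPG that consists of open ends only, and whose edges out of entrances have priority 0 and form a bijection onto the exits. A *string diagram over $\mathcal L$* is a term built with $;$ and $\oplus$ from members of $\mathcal L$ and wiring games.

Wiring games provide the identities, swaps, and U-turns of the compact closed structure.

A *target* consists of a finite set $X$ of exits and a non-empty antichain $F$ of results over $X$. Consider an oPG with one entrance and with exits $X$. It *achieves* $F$ if every $\mathbf r\in F$ can be ensured. It *realizes* $F$ if its Pareto front is exactly $F$.

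> **Problem Statement:** Given a library $\mathcal L$ and a target $F$, decide whether the oPG described by some string diagram over $\mathcal L$ achieves $F$ (*achievability*), or realizes $F$ (*realizability*).

It is convenient to forget the bracketing of a diagram.

**Definition 5 (network).** A *network* over $\mathcal L$ with exits $X$ consists of finitely many disjoint copies of members of $\mathcal L$, a new node $\iota$, and a bijection
$$w\colon \{\iota\}\uplus\{\text{exits of the copies}\}\longrightarrow X\uplus\{\text{entrances of the copies}\}.$$
We regard it as an oPG with entrance $\iota$ and exits $X$. The exits of the copies lose their self-loops, and every pair $(s,w(s))$ becomes an edge of priority 0, called a *wire*.

**Lemma 6.** *String diagrams over $\mathcal L$ with one entrance and exits $X$ have the same Pareto fronts as networks over $\mathcal L$ with exits $X$.*

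*Proof.* Given a diagram, start at its entrance or at an exit of a library game, and follow the connections through the wiring games. Connections are one-to-one, so this walk ends at an entrance of a library game or at an exit of the diagram, and the walks define a bijection $w$. The remaining nodes of wiring games lie on cycles that no play enters. Replacing each walk by a single wire preserves denotations.

Conversely, let $\mathcal B$ be the sum of the copies in a network. Let $\mathcal J$ consist of one oppositely directed straight wire for each open end on the right of $\mathcal B$. Let $\mathcal K$ consist of the U-turns joining these open ends to their wires. Then $(\mathcal B\oplus\mathcal J)\,;\mathcal K$ presents all open ends of $\mathcal B$ on its left. Compose it on the left with a wiring game that represents $w$, omitting any empty factors. ∎

**Example 7.** Let $\mathcal L$ contain two games, each with one entrance, two exits, and priority 0 throughout. Player ∃ chooses the exit in the first, and Player ∀ does so in the second. Let $|X|=3$, and let $F$ consist of the three results $\{(o,0),(o',0)\}$ with $o\ne o'$.

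Two copies of the first game achieve $F$. No network realizes $F$: counting open ends shows that a network has exactly two copies, and majority is not a formula with two binary connectives $\vee,\wedge$. The target becomes realizable if we add the *merge*, the game in which two entrances lead to a single exit with priority 0.

We also consider networks *with sorts*. Here the input assigns a sort to $\iota$, to each element of $X$, and to each open end in the library, and $w$ must preserve sorts. The problem above is the case of one sort. Statements refer to that case unless sorts are mentioned.

## 3 Targets with Two Results

Let $X=X_{\mathrm{red}}\uplus X_{\mathrm{blue}}$, where $|X_{\mathrm{red}}|=6$ and $|X_{\mathrm{blue}}|=12$. Define
$$\mathbf r_{\mathrm{red}}=\{(o,3)\mid o\in X_{\mathrm{red}}\},\qquad \mathbf r_{\mathrm{blue}}=\{(o,1)\mid o\in X_{\mathrm{blue}}\},\qquad F^*=\{\mathbf r_{\mathrm{red}},\mathbf r_{\mathrm{blue}}\}.$$

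**Theorem 8 (undecidability).** *Fix $M\ge4$. Given a library, it is undecidable whether $F^*$ is achievable, and it is undecidable whether $F^*$ is realizable.*

We first describe a class of games for which $F^*$ forces wires to run in bundles. We then use the overlaps of the bundles in a reduction.

### 3.1 Gates and Threads

**Definition 9 (gate game, thread).** A *gate game* is an oPG whose nodes other than open ends are ∀-nodes, called *gates*. Each gate $g$ is red or blue, and has a set $\mathrm{In}(g)$ of entrances and a set $\mathrm{Out}(g)$ of exits. We require the following.

- Both sets have size 6 if $g$ is red, and size 12 if $g$ is blue.
- Distinct gates of the same colour share no open end.
- Every entrance belongs to some gate.
- Every blue gate has at least 7 exits that belong to no red gate.

Apart from the self-loops of exits, the edges and their priorities are as follows.

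| edge | $g$ red | $g$ blue |
|---|---|---|
| from each entrance in $\mathrm{In}(g)$ to $g$ | 0 | 0 |
| from $g$ to each exit in $\mathrm{Out}(g)$ | 3 | 1 |
| from $g$ to each other gate of its colour | 3 or 4 | 2 |

An edge of priority 3 between two gates is a *precedence edge*.

In a network of gate games, a *thread of colour $\kappa$* is a non-empty sequence $g_1,\dots,g_T$ of distinct gates of colour $\kappa$ that satisfies the conditions below. By convention, $\mathrm{In}(g_{T+1})=X_\kappa$.

- **(T1)** $w(\iota)\in\mathrm{In}(g_1)$, and $w(\mathrm{Out}(g_t))=\mathrm{In}(g_{t+1})$ for $1\le t\le T$.
- **(T2)** If the sequence contains a gate of some copy, it contains all gates of colour $\kappa$ of that copy.
- **(T3)** Every precedence edge between its gates goes forward in the sequence.

**Lemma 10.** *A network of gate games achieves $F^*$ iff it has a red thread and a blue thread. If these two threads contain all gates of the network, then the network realizes $F^*$.*

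*Proof.* *Threads give strategies.* Given a red thread, let Player ∃ move from every entrance in $\mathrm{In}(g_t)$ to $g_t$. By (T1) and (T2), a play visits only gates of the thread and can leave only through $X_{\mathrm{red}}$. If it leaves, its largest priority is 3 or 4, and both are $\succeq3$. If it never leaves, it uses infinitely many edges of priority 4, because every other way of passing from one gate to another goes forward in the thread. Thus $\mathbf r_{\mathrm{red}}$ is ensured. The argument for blue is the same, with priorities 1 and 2.

*Strategies give threads.* Suppose that the network achieves $F^*$. Since $X_{\mathrm{red}}$ and $X_{\mathrm{blue}}$ are disjoint, $w(\iota)\notin X$. Fix a colour $\kappa$ and, by Lem. 3, a positional strategy $\sigma$ that ensures $\mathbf r_\kappa$. Let $G\ne\emptyset$ be the set of gates visited by plays consistent with $\sigma$.

For $g,g'\in G$, write $g\rightsquigarrow g'$ if $(g,g')$ is a precedence edge, or if $\sigma(w(o))=g'$ for some $o\in\mathrm{Out}(g)$. A cycle of $\rightsquigarrow$ would let Player ∀ repeat forever a cycle with largest priority 1 or 3. We can therefore list $G$ as $g_1,\dots,g_T$ so that $\rightsquigarrow$ goes forward. With $\mathrm{In}(g_{T+1})=X_\kappa$, we have
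$$w(\mathrm{Out}(g_t))\subseteq \mathrm{In}(g_{t+1})\cup\dots\cup\mathrm{In}(g_{T+1}).\tag{1}$$

If $\kappa$ is blue, then $G$ contains no red gate. Otherwise, take a play up to its first red gate. So far it has seen only priorities at most 2. From there, let Player ∀ always move to an exit of the current gate. The play reaches $X$ with largest priority $3\prec1$, a contradiction.

We now show by downward induction on $t$ that $g_t$ has colour $\kappa$ and $w(\mathrm{Out}(g_t))=\mathrm{In}(g_{t+1})$. Let
$$P=\mathrm{Out}(g_t)\setminus\bigl(\mathrm{Out}(g_{t+1})\cup\dots\cup\mathrm{Out}(g_T)\bigr).$$
By induction, $w$ maps the subtracted sets onto $\mathrm{In}(g_{t+2}),\dots,\mathrm{In}(g_{T+1})$. Injectivity of $w$ and (1) give $w(P)\subseteq\mathrm{In}(g_{t+1})$.

If $g_t$ had the wrong colour, then $\kappa$ would be red and $g_t$ blue, so that $|P|\ge7>6=|\mathrm{In}(g_{t+1})|$. Hence $g_t$ has colour $\kappa$. It follows that $P=\mathrm{Out}(g_t)$, and the inclusion is an equality by cardinality.

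The entrance $w(\iota)$ lies in some $\mathrm{In}(g_t)$, and injectivity forces $t=1$. This proves (T1). Condition (T2) holds because Player ∀ can move between any two gates of the same colour in a copy. Condition (T3) holds by the choice of the order.

*The exact front.* Suppose that the two threads contain all gates. Let $\mathbf r\neq\{\bot\}$ be ensured by a positional strategy. Consider the plays in which Player ∀ always moves from a gate to one of its exits. As above, they contain no cycle. So one of them reaches a gate $g$ with $w(\mathrm{Out}(g))\subseteq X$.

By (T1), $g$ is the last gate of its thread. If $g$ is red, Player ∀ can reach every exit in $X_{\mathrm{red}}$ with largest priority 3, so $\mathbf r\preceq\mathbf r_{\mathrm{red}}$. If $g$ is blue, he can reach every exit in $X_{\mathrm{blue}}$ with largest priority 1 or 3, so $\mathbf r\preceq\mathbf r_{\mathrm{blue}}$. The two results are incomparable, so the front is $F^*$. ∎

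### 3.2 The Reduction

An instance of the *modified Post correspondence problem* is a list $(u_0,v_0),\dots,(u_k,v_k)$ of pairs of non-empty words over $\{\mathsf a,\mathsf b\}$. A *solution* is a possibly empty sequence $j_1,\dots,j_\ell$ of indices such that
$$u_0u_{j_1}\cdots u_{j_\ell}=v_0v_{j_1}\cdots v_{j_\ell}.\tag{2}$$
The existence of a solution is undecidable [8, §8.5]. We build a library of gate games from an instance.

*Red gates.* We use seven *labels*, identified with numbers:
$$\mathsf{stop}=0,\quad \mathsf{up}=1,\quad \mathsf{low}=2,\quad \mathsf a=3,\quad \mathsf b=4,\quad \mathsf{ack}=5,\quad \mathsf{start}=6 .$$
We write $(s,s')$ for a red gate with *in-label* $s$ and *out-label* $s'$. In such a gate we *mark* $s$ of the entrances and $s'$ of the exits. For a word $x_1\cdots x_p$, define two sequences of $p+1$ red gates:

- the *upper chain* $(\mathsf{up},x_1),(\mathsf{ack},x_2),\dots,(\mathsf{ack},x_p),(\mathsf{ack},\mathsf{up})$;
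- the *lower chain* $(\mathsf{low},\mathsf{ack}),(x_1,\mathsf{ack}),\dots,(x_{p-1},\mathsf{ack}),(x_p,\mathsf{low})$.

A precedence edge leads from each gate of a chain to the next gate of that chain. There are no other precedence edges. The library has the following members.

- For each $j$, the *tile* $\mathcal T_j$ has the upper chain of $u_j$ and the lower chain of $v_j$.
- The *frame* has the upper chain of $u_0$ with its first in-label changed to $\mathsf{ack}$, and the lower chain of $v_0$ with its first in-label changed to $\mathsf{start}$. It has two further red gates, $(\mathsf{up},\mathsf{stop})$ and $(\mathsf{low},\mathsf{ack})$.
- The *filler* consists of a single exit.

In a tile or the frame, each of $\mathsf{up}$ and $\mathsf{low}$ occurs exactly once as an in-label and exactly once as an out-label. No in-label is $\mathsf{stop}$, and no out-label is $\mathsf{start}$.

*Blue gates.* The marked entrances of each red gate form an *in-socket*, except that the two sets for $\mathsf{up}$ and $\mathsf{low}$ together form one in-socket. The non-empty sets of marked exits form *out-sockets* in the same way.

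We add one blue gate for each socket. Its open ends are the elements of the socket, padded with new open ends to 12 entrances and 12 exits. An out-socket has at most 5 elements, so we obtain gate games.

A red gate $g$ with labels $(s,s')$ shares entrances with exactly one blue gate $h^-(g)$, and it shares $s$ of them. If $s'\ne\mathsf{stop}$, it shares exits with exactly one blue gate $h^+(g)$, and it shares $s'$ of them.

**Lemma 11 (soundness).** *If a network over this library achieves $F^*$, then the instance has a solution.*

*Proof.* By Lem. 10, there are a red thread $g_1,\dots,g_T$ and a blue thread $h_1,\dots,h_{T'}$. Call a copy, and each of its gates, *full* if the copy meets both threads. By (T2), every full gate lies on a thread. Since $w(\iota)\in\mathrm{In}(g_1)\cap\mathrm{In}(h_1)$, the gate $g_1$ is full and $h^-(g_1)=h_1$.

By (T1) and injectivity of $w$, for all $t\le T$ and $t'\le T'$,
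$$|\mathrm{Out}(g_t)\cap\mathrm{Out}(h_{t'})|=|\mathrm{In}(g_{t+1})\cap\mathrm{In}(h_{t'+1})| .$$
The right-hand side is zero if $t=T$ or $t'=T'$. Gates that share an open end lie in the same copy. Reading the equality in the two directions therefore gives:

**(a)** If $g_t$ is full and has out-label $s\ne\mathsf{stop}$, then $t<T$, and $g_{t+1}$ is full and has in-label $s$. Moreover, $h^-(g_{t+1})$ immediately follows $h^+(g_t)$ in the blue thread.

**(b)** If $1\le t<T$, the gate $g_{t+1}$ is full, and $h^-(g_{t+1})\ne h_1$, then $g_t$ is full and its out-label is the in-label of $g_{t+1}$.

Starting from $g_1$ and applying (a) repeatedly, we reach a full gate with out-label $\mathsf{stop}$. So some copy of the frame is full.

Let $g$ be the gate with in-label $\mathsf{start}$ in any full copy of the frame. No out-label is $\mathsf{start}$, so (b) implies that $g=g_1$ or $h^-(g)=h_1$. The second case also gives $g=g_1$, because $g$ is the only red gate that shares entrances with $h^-(g)$. Hence exactly one copy $C_0$ of the frame is full, and $g_1$ is its start gate.

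Now (b) applies to every full red gate other than $g_1$. So the full red gates form an initial segment of the red thread, in which each in-label after the first equals the preceding out-label. The first in-label is $\mathsf{start}$, and by (a) the last out-label is $\mathsf{stop}$. Consequently:

**(c)** Along this segment, the out-labels in $\{\mathsf a,\mathsf b\}$ spell the same word as the in-labels in $\{\mathsf a,\mathsf b\}$.

In a full copy $C$, the gates with out-labels $\mathsf{up}$ and $\mathsf{low}$ have the same blue gate $h^+$. By (a), they are followed in the red thread by the gates with in-labels $\mathsf{up}$ and $\mathsf{low}$ of one and the same full copy $\mathrm{next}(C)$. Since a copy has only one gate with in-label $\mathsf{up}$, the map $\mathrm{next}$ is injective. It therefore permutes the full copies.

In a tile, (T3) places the gate with in-label $\mathsf{up}$ before the gate with out-label $\mathsf{up}$. Thus no cycle of $\mathrm{next}$ consists of tiles only. It follows that $\mathrm{next}$ is a single cycle $C_0,C_1,\dots,C_\ell$, where $C_i$ is a copy of some tile $\mathcal T_{j_i}$ for $i\ge1$.

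By (T3), the concatenation of the upper chains of $C_0,\dots,C_\ell$ is a subsequence of the red thread. So is the concatenation of their lower chains. Letters occur as out-labels only in upper chains, and as in-labels only in lower chains. Hence (c) is equation (2). ∎

**Lemma 12 (completeness).** *If the instance has a solution, then a network over this library realizes $F^*$.*

*Proof.* Let $z_1\cdots z_n$ be the word in (2). Take a copy $C_0$ of the frame and copies $C_1,\dots,C_\ell$ of $\mathcal T_{j_1},\dots,\mathcal T_{j_\ell}$.

Concatenate their upper chains and append the gate $(\mathsf{up},\mathsf{stop})$. Cut this sequence after each gate whose out-label is a letter. We obtain blocks $A_1,\dots,A_{n+1}$, all beginning with in-label $\mathsf{ack}$. The block $A_i$ ends with out-label $z_i$ for $i\le n$, and $A_{n+1}$ ends with $\mathsf{stop}$.

Likewise, concatenate the lower chains and append the additional gate $(\mathsf{low},\mathsf{ack})$ of the frame. Cut after each gate with out-label $\mathsf{ack}$. We obtain blocks $B_0,\dots,B_n$, all ending with $\mathsf{ack}$. The block $B_0$ begins with in-label $\mathsf{start}$, and $B_i$ begins with $z_i$ for $i\ge1$.

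The sequence
$$B_0\,A_1\,B_1\cdots A_n\,B_n\,A_{n+1}$$
contains every red gate once and respects the precedence edges. Adjacent labels in it agree. Wire the exits of each gate to the entrances of the next, sending marked ends to marked ends. Wire the exits of the last gate to $X_{\mathrm{red}}$.

This maps every out-socket onto an in-socket. In particular, the joint socket for $\mathsf{up}$ and $\mathsf{low}$ of $C_i$ goes to that of $C_{i+1}$, with indices modulo $\ell+1$. Only the in-socket of the start gate is left unmatched.

List the blue gates as follows. First take the gate $h_1$ of the start socket. Then, for each matched pair of sockets in any order, take the gate of the out-socket followed by the gate of the in-socket. The unmarked open ends of blue gates are still unused. We can therefore extend the wiring so that the exits of each blue gate go onto the entrances of the next, and those of the last go onto $X_{\mathrm{blue}}$.

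Only the 12 entrances of $h_1$ remain, and they include all 6 entrances of the start gate. Wire $\iota$ to one of these 6, and wire eleven fillers to the other entrances of $h_1$. We have a network with two threads that contain all gates, and Lem. 10 applies. ∎

*Proof of Thm. 8.* A network that realizes $F^*$ also achieves it. By Lems. 6, 11, and 12, achievability and realizability of $F^*$ over the constructed library are both equivalent to the existence of a solution. ∎

With sorts, the smallest set of priorities is enough.

**Proposition 13.** *With two sorts, achievability and realizability of a fixed target with two results are undecidable for every $M\ge2$.*

*Proof.* Replace the priorities 3 and 4 by 1 and 2, both in the library and in $\mathbf r_{\mathrm{red}}$. Give one sort to $X_{\mathrm{red}}$ and to the unmarked open ends of red gates. Give the other sort to everything else. The wiring in Lem. 12 preserves these sorts.

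The proofs use the difference between 3 and 1 only once, in Lem. 10, to show that $G$ has no red gate when $\kappa$ is blue. We argue instead as follows. The last red gate in the listing of $G$ would have an unmarked exit. By its sort, this exit is wired either to $X_{\mathrm{red}}$ or to an entrance whose only successor is a red gate. The first case violates $\mathbf r_{\mathrm{blue}}$, and the second yields a later red gate. ∎

### 3.3 Bounded Width and Merging

Undecidability needs both unbounded interfaces and the absence of free merging. The *width* of a string diagram is the largest number of open ends of any of its subterms.

**Corollary 14.** *For $M\ge4$, no computable function of the library bounds the least width of a diagram achieving $F^*$, among libraries for which such a diagram exists.*

*Proof.* For a given $k$, there are finitely many wiring games with at most $k$ open ends. There are also finitely many pairs of an interface of at most that size and a family of Pareto fronts on it. By [17, §5], the pair of a composite is computable from the pairs of its two parts. Saturation therefore computes all pairs obtained by diagrams of width at most $k$. A computable bound on $k$ would contradict Thm. 8. ∎

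The next statement adapts the tree-automata method of Lustig and Vardi [11].

**Proposition 15.** *For libraries that contain the merge and the filler, achievability and realizability are decidable for all targets.*

*Proof.* Merges and fillers implement any function in place of the bijection $w$, so we may allow arbitrary functions. Unfold such a network from $\iota$ into a tree. A vertex is either a leaf labelled by an element of $X$, or is labelled by an entrance of a library game and has one child for each exit of that game. The trees obtained are exactly the regular trees of this form. Unfolding preserves the results that can be ensured.

After recording the largest priority seen so far, ensuring a given result amounts to winning a parity game with boundedly many positions per vertex of the tree. This is expressible in monadic second-order logic. There are finitely many results, so achieving and realizing a target are expressible too. By Rabin's theorems, satisfiability of such a sentence is decidable, and a satisfiable sentence has a regular model [15]. ∎

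## 4 Targets with One Result

A *vector addition system with states and nested zero tests* (VASSnz) has a finite control and counters ranging over $\mathbb N$. A transition either adds a fixed integer vector or tests that all counters in some set are zero. The tested sets must form a chain under inclusion.

Reachability between two configurations of a VASSnz is decidable [16], and can be decided in Ackermannian time [6, Cor. VI.5]. It is Ackermann-hard even without tests [4, 10].

**Theorem 16 (decidability).** *Achievability of a target $\{\mathbf r\}$, with or without sorts and with $M$ part of the input, reduces in exponential time to reachability in VASSnz. In particular, it is decidable in Ackermannian time.*

### 4.1 Plans and Schedules

We first turn the target into one more component $\mathcal Q$, with entrances $X$ and a single exit $\iota$. For each $(o,m)\in\mathbf r$, it has an edge from $o$ to $\iota$ of priority $m^d$. Its other entrances have self-loops of priority 1.

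A *closed network* consists of copies of library games and exactly one copy of $\mathcal Q$, with a sort-preserving bijection from all exits to all entrances. Closed networks are exactly the PGs obtained from networks by the construction in Lem. 3.

**Definition 17 (plan).** A *plan* for a member of $\mathcal L\uplus\{\mathcal Q\}$ consists of a set of *active* nodes, a set of edges between active nodes, and a bit for each open end. We require the following.

- The plan contains all outgoing edges of each active ∀-node, one outgoing edge of each active ∃-node that is not an exit, and no other edges.
- An exit has bit 1 iff it is active. An entrance with bit 1 is active.
- In a plan for $\mathcal Q$, the node $\iota$ is active if $\mathbf r\neq\{\bot\}$.

The *tag* of an open end is the pair of its sort and its bit. A *planned network* is a closed network with a plan for each copy, such that wires preserve tags. Its *graph* consists of all nodes, all edges of the plans, and all wires.

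Call a graph with priorities *even* if the largest priority on every cycle is even.

**Lemma 18.** *The target $\{\mathbf r\}$ is achievable iff some planned network has an even graph.*

*Proof.* If $\mathbf r=\{\bot\}$, both sides say that a network exists, since we may leave all nodes inactive. Otherwise, by Lem. 3, achievability means that Player ∃ wins from $\iota$ in some closed network.

Given a positional winning strategy, make the nodes reachable under it active and take the edges it allows between them. Give each entrance the bit of the exit wired to it. In the resulting graph, inactive exits have no incoming edges, and other inactive nodes have no outgoing edges. Every cycle is therefore reachable and consistent with the strategy, so its largest priority is even.

Conversely, the plans of a planned network define a strategy under which all plays from $\iota$ stay among the active nodes and follow edges of the graph. If the graph is even, these plays are winning. ∎

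We next express evenness by a linear order. This is a reformulation of parity progress measures [9], and we include a proof for the form we need.

**Definition 19 (schedule).** The *items* of a graph with priorities are its nodes and its edges of odd priority. A *schedule* is a linear order $<$ on the items with the following properties.

- **(S1)** Every odd edge $e=(v,v')$ satisfies $v<e<v'$.
- **(S2)** If $e$ is an odd edge and $(v,v')$ is an edge with $v'<e<v$, then $\Omega(v,v')>\Omega(e)$.

**Lemma 20.** *A finite graph is even iff it has a schedule.*

*Proof.* Given a schedule, consider a cycle through an odd edge $e$. By (S1), the cycle passes from a node before $e$ to a node after $e$. It must return by an edge $(v,v')$ with $v'<e<v$. By (S2), the priority of $e$ is not the largest on the cycle.

For the converse, we use induction on the number of nodes and edges. A graph without edges has a schedule.

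If the graph is not strongly connected, split its nodes into non-empty sets $V_1,V_2$ with no edge from $V_2$ to $V_1$. Concatenate a schedule for the subgraph on $V_1$, the odd edges from $V_1$ to $V_2$, and a schedule for the subgraph on $V_2$.

If the graph is strongly connected, an edge of largest priority lies on a cycle, so that priority is even. Delete this edge and take a schedule of the remainder. The deleted edge satisfies (S2), because its priority exceeds every odd priority in the graph. ∎

### 4.2 The Counter System

We construct a VASSnz that lists the items of a planned network in the order of a schedule. It has the following counters, each with a *level*.

- For each plan $\pi$ and each non-empty proper subset $U$ of its items, the counter $c_{\pi,U}$ counts the copies with plan $\pi$ whose listed items are exactly $U$. Here the items of a plan are all nodes of its component and the odd edges of the plan. The level is the least priority of an edge $(v,v')$ of $\pi$ with $v'\in U$ and $v\notin U$. It is $\infty$ if there is no such edge.
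- For each tag $\tau$, the counter $f_\tau$ counts the wires with that tag of which only the exit has been listed. Its level is $\infty$.
- For each tag $\tau$, the counter $b_\tau$ counts the wires with that tag of which only the entrance has been listed. Its level is $0$.

A *step* chooses a plan $\pi$, a possibly empty set $U$ of its items, and an item $x\notin U$ of $\pi$. If $x$ is an edge, its source must lie in $U$. If $x$ is a node, all odd edges of $\pi$ entering $x$ must lie in $U$. The step then performs these operations in order.

1. If $x$ is an edge, test that all counters of level less than $\Omega(x)$ are zero.
2. Decrement $c_{\pi,U}$, unless $U$ is empty. Increment $c_{\pi,U\cup\{x\}}$, unless $U\cup\{x\}$ contains all items of $\pi$.
3. If $x$ is an exit with tag $\tau$, either increment $f_\tau$ or decrement $b_\tau$. If $x$ is an entrance with tag $\tau$, either decrement $f_\tau$ or increment $b_\tau$.

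A sequence of steps is *accepting* if it starts and ends with all counters zero, and exactly one of its steps has $U=\emptyset$ and a plan for $\mathcal Q$. The finite control checks the last condition.

*Proof of Thm. 16.* The tested sets form a chain, because they are defined by thresholds on the level. The system is thus a VASSnz, and it can be constructed in exponential time. By Lems. 18 and 20, it suffices to show that an accepting sequence exists iff the graph of some planned network has a schedule.

First ignore the tests. A planned network with a linear order satisfying (S1) gives an accepting sequence, with one step for each item. Along this sequence, the counters have the meanings stated above.

Conversely, an accepting sequence determines such a network and order, as follows. When $U=\emptyset$, create a new copy with plan $\pi$. Otherwise, choose any copy counted by $c_{\pi,U}$. In both cases, list the item $x$ of that copy next.

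When the step increments $f_\tau$ or $b_\tau$, leave the open end $x$ waiting. When it decrements one of them, wire $x$ to any waiting open end counted by that counter. These choices are possible because counters are nonnegative. At the end all counters are zero, so every copy is completely listed and every open end is wired exactly once. The restrictions on $x$ give (S1).

It remains to interpret the tests under this correspondence. The test for an odd edge $e$ fails iff some plan edge or wire $(v,v')$ has $v'<e<v$ and priority less than $\Omega(e)$. By (S1), an edge with $v'<v$ has even priority, so its priority cannot equal $\Omega(e)$. Hence all tests succeed iff (S2) holds. ∎

### 4.3 A Matching Lower Bound with Sorts

With sorts, the use of VASSnz cannot be avoided.

**Theorem 21.** *Reachability in VASSnz with $k$ tested sets reduces to achievability of a single result with sorts, for any even $M\ge 2k+2$. Hence achievability of a single result with sorts is Ackermann-complete for every fixed $M\ge2$.*

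*Proof.* With at most exponential overhead, we may assume that every transition is an increment, a decrement, or a test, and that the question is whether $(p_{\mathrm{fin}},\mathbf 0)$ is reachable from $(p_{\mathrm{in}},\mathbf 0)$. Let $Z_1\subseteq\dots\subseteq Z_k$ be the tested sets. For a counter $c$, let $\lambda(c)$ be the least $j$ with $c\in Z_j$, or $k+1$ if there is none.

The sorts are the control states and two symbols $c,\bar c$ for each counter. For each transition from $p$ to $p'$, the library contains a game with one ∀-node. Every entrance leads to this node with priority 0. The open ends, and the priorities of the edges from this node to the exits, are as follows.

| transition | sorts of entrances | sorts of exits (priorities) |
|---|---|---|
| increment $c$ | $p,\ \bar c$ | $p'\ (1),\quad c\ (1)$ |
| decrement $c$ | $p,\ c$ | $p'\ (1),\quad \bar c\ (2\lambda(c))$ |
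| test $Z_j$ | $p$ | $p'\ (2j+1)$ |

The entrance $\iota$ has sort $p_{\mathrm{in}}$, and $X$ consists of one exit $o$ of sort $p_{\mathrm{fin}}$. The target result is $\{(o,M-1)\}$. Player ∃ has no choices, and $M-1$ is least in the sub-priority order. A network therefore achieves the target iff its reachable part is even.

*From runs to networks.* Take one copy for each transition of a run, and connect the copies in order by wires whose sorts are states. Match each decrement with an earlier, still unmatched increment of the same counter $c$. Join each matched pair by a forward wire of sort $c$ and a backward wire of sort $\bar c$.

Suppose that a cycle has largest priority $2j+1$, on an edge leaving the ∀-node of the $i$-th copy. This edge leads forward. So the cycle also contains a backward wire from a decrement after position $i$ to its matched increment at or before position $i$.

For the counter $c$ of that pair, $2\lambda(c)<2j+1$. Thus $j\ge\lambda(c)\ge1$, and the $i$-th transition tests $Z_j$, which contains $c$. But $c$ is positive between a matched increment and decrement, a contradiction.

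*From networks to runs.* Suppose that the reachable part of a network is even. The wires whose sorts are states arrange the copies into one path from $\iota$ to $o$ and some disjoint cycles. Each such cycle has odd largest priority. So exactly the copies on the path are reachable. They spell a sequence of transitions from $p_{\mathrm{in}}$ to $p_{\mathrm{fin}}$.

Fix a counter $c$. Wires of sort $c$ map its increments on the path injectively to its decrements on the path. Wires of sort $\bar c$ give an injection in the other direction. Both maps are therefore bijections.

Each of these wires of sort $c$ goes forward, since otherwise it would close a cycle whose non-zero priorities are all odd. Hence $c$ never becomes negative, and it ends at zero.

Finally, consider a test of a set $Z_j$ containing $c$. No wire of sort $\bar c$ leads from a decrement after this test to an increment before it. Such a wire would close a cycle that contains the priority $2j+1$ and whose only positive even priority is $2\lambda(c)\le2j$.

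So after the test there are at most as many decrements of $c$ as increments. Since $c$ ends at zero and is never negative, it is zero at the test. The sequence is therefore a run.

The case $k=0$ gives Ackermann-hardness for every $M\ge2$, and Thm. 16 gives the upper bound. ∎

## 5 Conclusion

We studied which Pareto fronts can be assembled from a finite library of open parity games. Achieving one result is decidable. With priorities 0, …, 4, achieving two results by the same diagram is undecidable, although every interface has only finitely many fronts. With sorts, this border is the same for every $M\ge2$, and its decidable side is Ackermann-complete.

Three questions about diagrams without sorts remain open. The first is the exact complexity of achieving one result, since Thm. 21 uses sorts. The second is whether two results are already undecidable for $M=2$; our proof of Thm. 8 separates the threads by two different odd priorities. The third is whether a single result can be *realized*, rather than achieved, decidably. That problem also requires ruling out all better results, which Thm. 16 does not address.
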